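\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PC}{\mathcal{P}_{C}}
\newcommand{\Sd}{\mathcal{S}_{\delta}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\med}{med}

\begin{document}
\begin{center}
\textbf{\Large Optimal recovery of a piecewise affine signal from a noisy two-to-one observation -- resolution limits of DNA replication analysis}
\end{center}
\begin{center}
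Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Pulse-chase sequencing of a DNA molecule measures a piecewise affine replication timing profile through a function that first rises and then decays. Lage, Pustelnik, Arbona, Audit and Gribonval showed that noiseless data determine the profile when its breakpoints are 12 samples apart. We determine how well it can be recovered from $n$ samples in Gaussian noise of variance $\sigma^2$. With at most $C$ breakpoints, the minimax mean squared error is of order $\min\{1,\,C^{3}(\sigma^{2}/(n\log (eC)))^{3/5}\}$, so a single breakpoint already destroys the parametric rate. With breakpoints separated by a fraction $\delta$ of the molecule, there are two thresholds. Consistent recovery is possible if and only if $\delta\gg(\sigma^2/n)^{3/14}$, and the parametric rate returns at $\delta\asymp(\sigma^2\log n/n)^{1/5}$. Above the second threshold, all origins, termini and fork speeds are recovered. The rates are attained without any search over the inverse branches. In the nonparametric regimes, a vote on local curvatures is optimal and runs in linear time.
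\end{abstract}

\section{Introduction}

\paragraph{Context} The way a cell copies a chromosome is summarized by its \emph{timing profile} $\tau(x)$, the time at which position $x$ is replicated. Local minima of $\tau$ are replication origins and local maxima are termini. The slope gives the direction and the inverse speed of the replication fork. In the single-molecule experiments of \cite{Forkseq,Theulot}, cells receive a short pulse of a marker, BrdU, whose concentration $\psi(t)$ rises during the pulse and decays during the chase that follows. Sequencing one molecule returns a \emph{read}, which is a noisy sample of $\psi(\tau(x))$.

A level of BrdU is typically compatible with two times, one on each branch of $\psi$. Choosing the wrong branch reverses the direction of a fork, and it can create or erase an origin. The information available to make this choice is that $\tau$ is piecewise affine. We ask when this information suffices in the presence of noise, what accuracy it allows, and at what computational cost.

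\paragraph{State-of-the-art} This inverse problem was formulated by Lage, Pustelnik, Arbona, Audit and Gribonval \cite{Lage}. For a pulse with one concave and one convex branch, they proved that $\tau\mapsto\psi\circ\tau$ is injective on nonnegative profiles with no flat piece and with breakpoints at least 12 samples apart. They also proposed the DNA-inverse algorithm, which solves one convex problem for each candidate assignment of branches. The number of candidates can grow exponentially with the number of peaks in the read. The method works well on yeast data, but the guarantees of \cite{Lage} concern noiseless reads. We know of no upper or lower bound on the error for this model in noise.

When $\psi$ is linear, the problem is free-knot spline regression. Its minimax error is of order $C\sigma^2/n$ up to a logarithmic factor, which was determined by Shen, Han and Han \cite{Shen}. Nonlinear links have been studied for smooth signals, for monotone links in \cite{Ray} and for modulo samples in \cite{Fanuel}. In those settings the branch is either unique or determined, up to a global shift, by continuity. Here continuity allows a new choice each time the signal reaches the peak of $\psi$.

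We use ideas from two other areas. The first is the estimation of a Gaussian mean when a fraction of the observations have shifted means. There, characteristic functions give both estimators and lower bounds, with accuracy $1/\sqrt{\log N}$ from $N$ observations \cite{CaiJin,Kotekal,Diakonikolas}. The second is multi-reference alignment, where models that agree in their first two moments need $\mathrm{SNR}^{-3}$ observations to be told apart \cite{Bandeira,Perry}. See \cite{Balanov,Abraham} for its extension to spaced copies of a signal. We show that the choice of a branch behaves like the first problem when the number of breakpoints is bounded, and like the second when their spacing is bounded.

\paragraph{Contribution and outline} We find the minimax rate under each of the two constraints of \cite{Lage}: a bound on the number of breakpoints (Theorem~\ref{thm:C}) and a bound on their spacing (Theorem~\ref{thm:delta}). At a fixed noise level, the 12 samples that suffice for uniqueness must be replaced by $n^{11/14}$ samples. We also give explicit estimators that attain these rates in polynomial time.

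Section~\ref{sec:model} presents the model and the two theorems. Section~\ref{sec:lower} proves the lower bounds by constructing random profiles that lie on opposite branches and produce almost the same data. Section~\ref{sec:upper} describes the algorithms and proves the upper bounds. Section~\ref{sec:dna} translates the results in terms of replication events.

\section{Noisy DNA-Inverse Model}\label{sec:model}

\paragraph{Model:} We rescale the read to $[0,1]$ and observe
\begin{equation}\label{eq:model}
z_i=\psi(\tau(x_i))+\sigma\xi_i,\qquad x_i=i/n,\quad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard Gaussian variables, and $\psi$ and $\sigma$ are known. Fix $T>0$ and $0<a<b$. A \emph{profile} is a continuous piecewise affine function $\tau:[0,1]\to[0,T]$ with $a\le|\tau'|\le b$. We consider the classes
\begin{align*}
\PC&:=\{\text{profiles with at most $C$ breakpoints}\},\\
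\Sd&:=\{\text{profiles whose affine pieces all have length at least }\delta\}.
\end{align*}
Our upper bounds allow arbitrary breakpoints, and our lower bounds use only breakpoints on the grid $\frac1n\mathbb Z$. The results therefore also hold with the on-grid convention of \cite{Lage}.

For an interval $I$, write $\|f\|_I^2:=\frac1n\sum_{x_i\in I}f(x_i)^2$, and let $\|f\|:=\|f\|_{[0,1]}$. The minimax risk of a class $\mathcal Q$ is
\[
R(\mathcal Q):=\inf_{\hat\tau}\ \sup_{\tau\in\mathcal Q}\ \E\|\hat\tau-\tau\|^2,
\]
where the infimum is over all estimators.

\paragraph{Assumptions on the pulse:} The first assumption is a quantitative form of the concave-convex hypothesis of \cite{Lage}. It holds, for example, for a saturating exponential followed by an exponential decay.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{A.1}: There is $\tau_0\in(0,T)$ such that $\psi_0:=\psi|_{[0,\tau_0]}$ and $\psi_1:=\psi|_{[\tau_0,T]}$ are of class $C^3$ on these closed intervals, with $\psi_0'>0>\psi_0''$ and $\psi_1'<0<\psi_1''$.
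\end{tcolorbox}

We call $[0,\tau_0]$ \emph{branch $0$} and $[\tau_0,T]$ \emph{branch $1$}. The second assumption is used only for the lower bounds. It says that the time window is long enough, and that the speed bounds are not so tight that they reveal the branch by themselves.

\begin{tcolorbox}[colback=blue!5!white,colframe=blue!75!black]
\textbf{A.2}: $T\ge\tau_0+b$, and there are $v_0,v_1\in(a,b)$ such that $v_0\,\psi_0'(\tau_0)=v_1\,|\psi_1'(\tau_0)|$.
\end{tcolorbox}

\paragraph{Main results:} Set
\[
\eps:=\sigma/\sqrt n,\qquad \eta:=\eps^{2/5}.
\]
The length $\eta$ is the scale at which the curvature of $\psi\circ\tau$ rises above the noise. The positive constants $c,K$, which may change from line to line, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\psi,T,a,b)$. Throughout, we assume \textbf{A.1}, \textbf{A.2} and $1/n\le\eps\le\eps_0$, where $\eps_0$ is a small constant. This covers every fixed $\sigma$ once $n$ is large. The intervals into which we cut the read all have length $\gtrsim\eps^{2/3}$. They therefore contain many samples, and rounding them to the grid affects only constants.

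\begin{theorem}[Bounded number of breakpoints]\label{thm:C}
For every integer $C\ge1$,
\[
R(\PC)\asymp\min\Big\{1,\ C^{3}\Big(\frac{\eps^{2}}{\log(eC)}\Big)^{3/5}\Big\}.
\]
This rate is attained in $O(n)$ operations by an estimator that does not depend on $C$.
\end{theorem}

\begin{theorem}[Spaced breakpoints]\label{thm:delta}\leavevmode
\begin{enumerate}
\item[(i)] For $0<\delta\le\eta$,
\[
R(\Sd)\asymp\min\Big\{1,\ \frac{\eps^{12}}{\delta^{28}}\Big\},
\]
and this rate is attained in $O(n)$ operations.
\item[(ii)] For $\eta\le\delta\le1/8$,
\[
\frac{\eps^2}{\delta}+\eta^2e^{-K\delta^5/\eps^2}\ \lesssim\ R(\Sd)\ \lesssim\ \frac{\eps^2}{\delta}+\eta^2e^{-c\delta^5/\eps^2},
\]
and the upper bound is attained in $O(n/\eps^2)$ operations.
\end{enumerate}
\end{theorem}

The estimators of Theorem~\ref{thm:delta} use the value of $\delta$. An evaluation of $\psi$, of $\psi_d^{-1}$ or of an elementary function counts as one operation.

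\section{Indistinguishable profiles}\label{sec:lower}

In this section we prove the lower bounds. We first reduce them to the construction of two random functions that leave the level $\tau_0$ in opposite directions. The reduction follows the methods of Le Cam and Assouad \cite[Chapter 2]{Tsybakov}. The \emph{affinity} of two laws is $1-\TV$, where $\TV$ is their total variation distance. The two error probabilities of any test between them add up to at least their affinity.

\begin{definition}[Ramps]
Let $\lambda\in[2/n,1/4]$ be a multiple of $1/n$. A pair of ramps of length $\lambda$ consists of two random continuous piecewise affine functions $\rho_0,\rho_1:[0,\lambda]\to[0,T]$ with breakpoints on the grid, such that $\rho_d(0)=\tau_0$, the value $\rho_d(\lambda)$ is not random, and $a\le(2d-1)\rho_d'\le b$. Its affinity $\alpha$ is that of the two laws of $\big(\psi(\rho_d(x_i))+\sigma\xi_i\big)_{1\le i\le n\lambda}$, $d=0,1$.
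\end{definition}

\begin{lemma}[From ramps to risk]\label{lem:ramps}
If both ramps always have at most $C-1$ breakpoints, then $R(\PC)\gtrsim\alpha\lambda^3$. If all their pieces always have length at least $\delta$, then $R(\Sd)\gtrsim\alpha^2\lambda^2$.
\end{lemma}

\begin{proof}
Draw $d$ uniformly in $\{0,1\}$. Set $\tau(x)=\rho_d(\lambda-x)$ for $x\le\lambda$ and $\tau(x)=\tau_0+v_0(x-\lambda)$ for $x\geq\lambda$. Then $\tau\in\PC$. For each $x_i\le\lambda/2$, the sign of $\hat\tau(x_i)-\tau_0$ is a test of $d$. It fails with probability at least $\alpha/2$, and in that case $|\hat\tau(x_i)-\tau(x_i)|\ge a\lambda/2$. Summing over $i$ gives the first bound.

For the second, form a \emph{tooth} of length $2\lambda$ and label $d$ from a copy of $\rho_d$ followed by the mirror image of an independent copy. Concatenate $\lfloor1/(4\lambda)\rfloor$ independent teeth with uniform labels, and continue with slope $v_0$. The profile belongs to $\Sd$. Only the samples in a tooth depend on its label, and the affinity of two product laws is at least the product of the affinities. So any test of a given label fails with probability at least $\alpha^2/2$. A constant fraction of the samples lie in a tooth and satisfy $|\tau(x_i)-\tau_0|\ge a\lambda/2$, and we conclude as before.
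\end{proof}

\subsection{The case of linear ramps}\label{sec:linear}

Let $\lambda\le\min\{1/4,\tau_0/b\}$ and $\rho_d(x)=\tau_0+(2d-1)v_dx$. By \textbf{A.2}, $\psi(\rho_1(x))-\psi(\rho_0(x))=O(x^2)$. The means of the two observations are thus at distance $D\sigma$, with $D^2\lesssim\lambda^5/\eps^2$. Hence
\begin{equation}\label{eq:linear}
\alpha=2\,\Prob(\xi_1>D/2)\gtrsim e^{-K\lambda^5/\eps^2}.
\end{equation}
With $\lambda\in[\eta,2\eta]$, Lemma~\ref{lem:ramps} gives
\begin{equation}\label{eq:base}
R(\mathcal P_1)\gtrsim\eta^3,\qquad R(\mathcal S_\eta)\gtrsim\eta^2 .
\end{equation}

\begin{prop}\label{prop:lowpar}
The lower bound of Theorem~\ref{thm:delta}(ii) holds.
\end{prop}

\begin{proof}
Take a multiple $h$ of $1/n$ in $[\delta,2\delta]$. To the line $\tau_0+v_1x$, add $\lfloor1/(4h)\rfloor$ adjacent tent functions, starting at $0$, of half-width $h$ and heights $\pm\eps/\sqrt\delta$ with independent uniform signs. The slopes change by at most $\eps\delta^{-3/2}\le\eta$, so the result lies in $\Sd$. Changing one sign moves $\psi\circ\tau$ by $O(\eps)$ in norm. Any test of that sign therefore fails with probability at least $c$, and the argument of Lemma~\ref{lem:ramps} gives $R(\Sd)\gtrsim\eps^2/\delta$.

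If $2\delta\le\tau_0/b$, the exponential term follows from \eqref{eq:linear} and Lemma~\ref{lem:ramps} with $\lambda=h$. Otherwise that term is smaller than $\eps^2$.
\end{proof}

\subsection{The case of piecewise linear ramps}

Ramps much longer than $\eta$ can only be confused if their breakpoints hide the curvature of $\psi$. We now turn this requirement into a linear problem. Let $m,N$ be positive integers and $\ell:=m/n$.

\begin{definition}[Scallops]
A scallop is a continuous function $P:[0,N]\to\R$ with $P(0)=P(N)=0$, together with a set of knots in $\frac1m\mathbb Z\cap[0,N]$ that contains $0$ and $N$. Consecutive knots are at distance at most $2$, and $P''=1$ between them. The interval $[j-1,j]$ is called block $j$.
\end{definition}

\begin{lemma}[Linearization]\label{lem:lin}
There are a constant $\lambda_0>0$ and $C^1$ functions $g_*$ and $\kappa>0$ on $[0,\lambda_0]$ with the following property. Let $\ell\le\eta$, $N\ell\le\lambda_0$ and $d\in\{0,1\}$. To each scallop $P$ with
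\begin{equation}\label{eq:size}
|P|+|P'|\le\ell^{-1/3}
\end{equation}
corresponds a ramp $\rho_d$ of length $N\ell$. Its breakpoints are among the knots of $P$ multiplied by $\ell$, its final value does not depend on $P$, and
\begin{equation}\label{eq:lin}
\psi(\rho_d(x))=g_*(x)+(2d-1)\,\kappa(j\ell)\,\ell^2P(x/\ell)+O(\ell^{8/3}),\qquad (j-1)\ell\le x\le j\ell .
\end{equation}
\end{lemma}

\begin{proof}
Extend $\psi_0,\psi_1$ to $C^3$ functions near $\tau_0$, and consider the differential system
\[
\psi_d'(U_d)\,U_d''=(1-2d)\,\kappa\quad(d=0,1),\qquad
\kappa:=\tfrac12\big(\psi_1''(U_1)\,U_1'^2-\psi_0''(U_0)\,U_0'^2\big),
\]
with $U_d(0)=\tau_0$ and $U_d'(0)=(2d-1)v_d$. It has a $C^3$ solution on some $[0,\lambda_0]$. We choose $\lambda_0\le\min\{1/4,\tau_0/b\}$ so small that $(2d-1)U_d'$ stays in $(a,b)$ on this interval. Then $\kappa>0$ by \textbf{A.1}. The functions $\psi_0(U_0)$ and $\psi_1(U_1)$ have the same second derivative by construction, and the same value and slope at $0$ by \textbf{A.2}. They are thus equal to one function $g_*$.

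Let $V_d(x):=U_d(x)-\ell^2U_d''(x)P(x/\ell)$, and let $\rho_d$ interpolate $V_d$ linearly at the rescaled knots. Then $\rho_d(0)=\tau_0$ and $\rho_d(N\ell)=U_d(N\ell)$. The slopes of $\rho_d$ are averages of $V_d'=U_d'+O(\ell^{2/3})$, so $\rho_d$ is a ramp.

Consider two consecutive rescaled knots $y<y'$. On $[y,y']$, the function $U_d(x)-\ell^2U_d''(y)P(x/\ell)$ has second derivative $O(\ell)$ and differs from $V_d$ by $O(\ell^{8/3})$. Hence $\rho_d=V_d+O(\ell^{8/3})$. Expanding $\psi_d$ at $U_d(x)$ gives
\[
\psi(\rho_d(x))=g_*(x)-\psi_d'(U_d(x))\,U_d''(x)\,\ell^2P(x/\ell)+O(\ell^{8/3}).
\]
Since $\kappa(x)=\kappa(j\ell)+O(\ell)$, this is \eqref{eq:lin}.
\end{proof}

Apply the lemma to two random scallops $P_0,P_1$, subtract $g_*$ from the data and divide by $\sigma$. The remainder in \eqref{eq:lin} becomes a vector of Euclidean norm $O(\ell^{8/3}/\eps)=O(\ell^{1/6})$. Up to an error $O(\ell^{1/6})$ in total variation, observing the ramp $\rho_d$ therefore amounts to observing
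\begin{equation}\label{eq:reduced}
Z_j=(2d-1)\,\theta_jX_j+\boldsymbol\xi_j\in\R^m,\qquad X_j:=m^{-1/2}\big(P_d(j-1+k/m)\big)_{k=1}^{m},\qquad j=1,\dots,N .
\end{equation}
Here the $\boldsymbol\xi_j$ are independent standard Gaussian vectors, and
\[
0<\theta_j:=\kappa(j\ell)\,\ell^{5/2}/\eps\ \le\ \vartheta:=\max\{1,\max\kappa\}\,\ell^{5/2}/\eps .
\]
Note that $\vartheta\le1$ implies $\ell\le\eta$. We write $|\cdot|$ for the Euclidean norm, so that $|X_j|\le\max|P_d|$.

\subsection{Bounded number of breakpoints}

The derivative of a scallop consists of a drift and of jumps. The next lemma shows that, in noise, jumps occurring at a bounded rate can imitate a drift with exponential accuracy. As in \cite{CaiJin,Kotekal}, the proof matches characteristic functions near the origin.

\begin{lemma}[Jumps imitate a drift]\label{lem:drift}
There are finite measures $\nu_0,\nu_1$ on $\R$, with the same mass $\Lambda$ and with finite moments of all orders, such that the following holds. Let $t>0$ and $s\ge1$. Let $A_d$ be compound Poisson with jump intensity $t\nu_d$, and let $\xi$ be an independent standard Gaussian variable. Then
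\[
\TV(A_1+s\xi,\ t+A_0+s\xi)\lesssim t\,e^{-s^2/4}.
\]
\end{lemma}

\begin{proof}
Write $\hat f(\omega)=\int e^{i\omega x}f(x)\,dx$. Let $\chi$ be a real even Schwartz function with $\hat\chi=1$ on $[-1,1]$. Let the densities of $\nu_1$ and $\nu_0$ be the positive and negative parts of $-\chi'$. The characteristic functions of $A_1$ and $t+A_0$ have the form $e^{t\Phi_1}$ and $e^{t\Phi_0}$, with $\Phi_1-\Phi_0=i\omega(\hat\chi-1)$.

For $0\le h\le t$, the function $e^{h\Phi_1+(t-h)\Phi_0}$ is the characteristic function of a probability measure $\pi_h$. Differentiating in $h$ shows that the two densities in the statement differ by $\int_0^t\pi_h*f\,dh$, where
\[
\hat f(\omega)=i\omega\,(\hat\chi(\omega)-1)\,e^{-s^2\omega^2/2}.
\]
This function vanishes on $[-1,1]$. Elsewhere, $|\hat f|+|\hat f'|\lesssim s^2\omega^2e^{-s^2\omega^2/2}\lesssim e^{-s^2/4}e^{-\omega^2/8}$. By the Cauchy--Schwarz inequality and Plancherel's theorem, $\|f\|_{L^1}\lesssim\|\hat f\|_{L^2}+\|\hat f'\|_{L^2}\lesssim e^{-s^2/4}$.
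\end{proof}

\begin{prop}\label{prop:lowC}
The lower bound of Theorem~\ref{thm:C} holds.
\end{prop}

\begin{proof}
By \eqref{eq:base} we may assume that $C$ exceeds a large constant. Since $\PC$ increases with $C$, we may also assume that $C\le1/\eps$. Take the largest $m$ for which $\vartheta^{-2}\ge2\log C$, and let $N:=\lfloor\min\{C/(1+20\Lambda),\lambda_0/\ell\}\rfloor$. Then
\[
\ell\asymp\eta\,(\log C)^{-1/5},\qquad \lambda:=N\ell\asymp\min\{1,C\ell\}.
\]
For $u\in[0,1]$, put $q(u):=u(1-u)/2$ and $G_k(u):=\min\{u,k/m\}\,(1-\max\{u,k/m\})$. Then $0\le G_k\le1/4$. At the points of $\frac1m\mathbb Z$ we have $q=\frac1m\sum_{k=1}^{m-1}G_k$, because both sides vanish at $0$ and $1$ and have the same second differences. Define
\[
P_d(j-1+u):=-q(u)+2(2d-1)\sum_{k=1}^{m-1}A_{d,j,k}\,G_k(u),
\]
where the $A_{d,j,k}$ are independent compound Poisson variables with intensity $\nu_d/m$. This is a scallop. Its knots are the integers and the points $j-1+k/m$ with $A_{d,j,k}\ne0$. At the grid points of block $j$,
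\[
P_1=-q+2\sum_kA_{1,j,k}\,G_k,\qquad -P_0=-q+2\sum_k\Big(\frac1m+A_{0,j,k}\Big)G_k .
\]

We pass from one law in \eqref{eq:reduced} to the other by replacing the coefficients one at a time. At each step, the other coefficients contribute the same independent summand to both laws, and removing it cannot decrease the distance. What remains is a shift of $\boldsymbol\xi_j$ along a single vector, of norm at most $\vartheta/2$. Lemma~\ref{lem:drift}, with $t=1/m$ and $s\ge2/\vartheta$, bounds the cost of the step by $Km^{-1}e^{-1/\vartheta^2}\le Km^{-1}C^{-2}$. There are fewer than $Nm$ steps, so the two laws are at distance $O(1/C)$.

It remains to enforce the constraints. The expected number of nonzero coefficients of $P_d$ is at most $\Lambda N$. With probability at least $0.95$, there are thus at most $N-1+20\Lambda N\le C-1$ interior knots. On block $j$ we have $|P_d|+|P_d'|\le1+3\sum_k|A_{d,j,k}|$. This sum is at most the sum of the absolute jumps of a compound Poisson variable with intensity $\nu_d$, so its fourth moment is bounded. Therefore \eqref{eq:size} fails with probability $O(N\ell^{4/3})=O(\ell^{1/3})$. If either constraint fails, we reset all the coefficients of $P_d$ to zero.

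Lemma~\ref{lem:lin} now gives ramps with at most $C-1$ breakpoints and with affinity at least $0.9-O(1/C)-O(\ell^{1/6})\ge1/2$. Lemma~\ref{lem:ramps} concludes the proof.
\end{proof}

\subsection{Spaced breakpoints}

Poisson knots are not spaced, so a different construction is needed for $\Sd$. We will take $P_0$ and $P_1$ with the same centered law. The two laws in \eqref{eq:reduced} then share their first two moments. A centered scallop must be able to place a knot anywhere, so adjacent blocks have to coordinate in order to respect the spacing. They do so through one shared random sign. The next lemma extends the moment comparison of \cite{Bandeira,Perry} to this form of dependence.

\begin{lemma}[Cancellation of two moments]\label{lem:KL}
Let $S_0,S_1,\dots$ be independent uniform signs, and let $y_1,y_2,\dots$ be i.i.d.\ and independent of the signs. Let $X_j=F(S_{j-1},S_j,y_j)\in\R^m$ satisfy $|X_j|\le K$ and $\E X_j=0$. Let $0\le\theta_j\le\vartheta\le1$, and let $Q_\pm$ be the law of $(Z_j)_{j\le N}=(\pm\theta_jX_j+\boldsymbol\xi_j)_{j\le N}$. Then $\KL(Q_+\|Q_-)\lesssim N\vartheta^6$, uniformly in $m$.
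\end{lemma}

\begin{proof}
Let $\E'$ denote the average over an independent copy $(S,S',X)$ of $(S_0,S_1,X_1)$. Put
\[
e_j^\pm:=\exp\big(\pm\theta_j\langle X,Z_j\rangle-\theta_j^2|X|^2/2\big),\qquad w_j^\pm:=\E_{Q_\pm}[S_j\mid Z_1,\dots,Z_j],\qquad w_0^\pm:=0 .
\]
Let $D_j^\pm$ be the conditional density of $Z_j$ given the past under $Q_\pm$, relative to the standard Gaussian law. Bayes' formula gives
\begin{equation}\label{eq:bayes}
D_j^\pm=\E'\big[(1+w_{j-1}^\pm S)\,e_j^\pm\big],\qquad w_j^\pm D_j^\pm=\E'\big[S'(1+w_{j-1}^\pm S)\,e_j^\pm\big].
\end{equation}

In this proof, $O(\vartheta^k)$ denotes a variable whose $L^p(Q_+)$ norm is at most $K_p\vartheta^k$ for every finite $p$, uniformly in $j$ and $m$. By H\"older's inequality, such terms can be multiplied. For fixed $X$, the variable $h_1:=\langle X,Z_j\rangle$ is the sum of a bounded variable and a centered Gaussian variable of bounded variance. With $h_2:=(h_1^2-|X|^2)/2$, Taylor's formula gives, uniformly in $X$,
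\[
e_j^\pm=1\pm\theta_jh_1+\theta_j^2h_2+O(\vartheta^3),\qquad 1/e_j^\pm=O(1).
\]
Since $|w_{j-1}^\pm|\le1$, Minkowski's inequality lets us insert this expansion in \eqref{eq:bayes}. We get $D_j^\pm=1+O(\vartheta)$. Jensen's inequality gives $1/D_j^\pm\le2\,\E'[1/e_j^\pm]=O(1)$. As $\E'[S']=\E'[SS']=0$, we also get
\[
w_j^\pm D_j^\pm=\pm\theta_j\,\E'\big[S'(1+w_{j-1}^\pm S)\,h_1\big]+O(\vartheta^2).
\]
This shows first that $w_j^\pm=O(\vartheta)$ for all $j$. Using that bound for $w_{j-1}^\pm$, it then shows that $w_j^\pm=\pm\theta_j\E'[S'h_1]+O(\vartheta^2)$. Hence $w_j^++w_j^-=O(\vartheta^2)$.

Finally, $\E'[h_1]=0$ because $X$ is centered, so
\[
D_j^+-D_j^-=\theta_j\,(w_{j-1}^++w_{j-1}^-)\,\E'[Sh_1]+\theta_j^2\,(w_{j-1}^+-w_{j-1}^-)\,\E'[Sh_2]+O(\vartheta^3)=O(\vartheta^3).
\]
We apply the chain rule, and bound each conditional divergence by the $\chi^2$ divergence:
\[
\KL(Q_+\|Q_-)\le\sum_{j=1}^N\E_{Q_+}\frac{(D_j^+-D_j^-)^2}{D_j^+D_j^-}\lesssim N\vartheta^6. \qedhere
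\]
\end{proof}

\begin{prop}\label{prop:lowdelta}
The lower bound of Theorem~\ref{thm:delta}(i) holds.
\end{prop}

\begin{proof}
The class $\Sd$ decreases with $\delta$. By this and \eqref{eq:base}, it suffices to treat $\eps^{3/7}\le\delta\le c_1\eta$, for a small constant $c_1$. Let $m$ be a multiple of $10$ with $10\delta\le\ell\le11\delta$.

\emph{Construction.} Let $y$ take each of the values $1/m,\dots,(m-1)/m$ with probability $1/m$, and each of the values $0,1$ with probability $1/(2m)$. The trapezoidal rule is exact for functions that are affine between its nodes, so
\begin{equation}\label{eq:trap}
\E y=1/2,\qquad \E(u-y)_+=u^2/2\quad\text{for }u\in\{0,1/m,\dots,1\}.
\end{equation}
Call a signed measure on $[0,1]$ \emph{balanced} if it has mass $1$ and first moment $1/2$. Let $\Delta_y$ be the unit mass at $y$. Let $\gamma_y$ be the signed measure that makes $2\Delta_y+\gamma_y$ balanced and is carried by $\{3/5,4/5\}$ if $y\le1/2$, and by $\{1/5,2/5\}$ if $y>1/2$. Its masses are bounded. The measure $\bar\gamma:=-\E\gamma_y$ is carried by these four points, and it is balanced by \eqref{eq:trap}.

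Draw independent copies $y_j$ of $y$ and independent uniform signs $S_j$. Say that block $j$ is \emph{open} if
\[
(y_j\le1/2\ \text{ and }\ S_{j-1}=1)\qquad\text{or}\qquad(y_j>1/2\ \text{ and }\ S_j=-1),
\]
except that blocks $1$ and $N$ are never open. Put $\mu_j:=2\Delta_{y_j}+\gamma_{y_j}$ if block $j$ is open, and $\mu_j:=\bar\gamma$ otherwise. Define
\[
P(j-1+u):=\frac{u^2}{2}-\int(u-t)_+\,\mu_j(dt),\qquad0\le u\le1 .
\]
The knots are $0$, $N$ and, in each block, the three or four points that carry $\mu_j$. The measures $\mu_j$ are balanced, so $P$ vanishes at the integers and is differentiable at those that are not knots. Thus $P$ is a scallop, and $|P|+|P'|\le K$.

\emph{Spacing.} Within a block, the knots are at least $1/10$ apart. If $S_j=1$, block $j$ has no knot to the right of $j-1/5$. If $S_j=-1$, block $j+1$ has no knot to the left of $j+1/5$. The knots $0$ and $N$ are at distance $1/5$ from the nearest other knot. So all the pieces of the associated ramps have length at least $\ell/10\ge\delta$.

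\emph{Affinity.} For $1<j<N$, block $j$ is open with probability $1/2$ whatever the value of $y_j$. Hence $\E\mu_j=\E\Delta_y$, and $\E X_j=0$ by \eqref{eq:trap}. Give $P_0$ and $P_1$ the law of $P$. Lemma~\ref{lem:KL} applies to the blocks $1<j<N$, while $X_1$ and $X_N$ are deterministic. The divergence between the two laws in \eqref{eq:reduced} is therefore $O(N\vartheta^6+\vartheta^2)$.

Take $N:=\lfloor\min\{c_2\vartheta^{-6},\lambda_0/\ell\}\rfloor$. If $c_2$ and then $c_1$ are small enough, we have $N\ge3$, and Pinsker's inequality shows that the ramps have affinity at least $1/2$. Their length is $N\ell\asymp\min\{1,\eps^6/\delta^{14}\}$. Lemma~\ref{lem:ramps} concludes the proof.
\end{proof}

\section{Numerical approach}\label{sec:upper}

In this section we construct the estimators. Write $g:=\psi\circ\tau$. Away from the breakpoints and from the level $\tau_0$, we have $g''=\psi''(\tau)\tau'^2$, so the sign of $g''$ is the branch. We cut the read into intervals on which the branch is constant, and then test this sign on each of them. The breakpoints act on the tests as outliers.

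The read is always cut into intervals of the form $(x_i,x_j]$, with $x_0=0$. We will often use that $|\psi(t)-\psi(t')|\asymp|t-t'|$ when $t$ and $t'$ lie on the same branch.

\subsection{Algorithm}

\paragraph{Excursions:} This step uses only the samples of odd index. Let $r:=(\eps^2\log(1/\eps))^{1/3}$, so that $r^2\le\eta^3$. Cut $(0,1]$ into bins of length between $r$ and $3r$. On each bin, let $\hat g$ be the mean of the odd samples. Its bias is $O(r)$ and its variance is at most $3\eps^2/r=3r^2/\log(1/\eps)$. By a union bound, there is a constant $K_0$ such that the event
\[
\Omega:=\{\sup|\hat g-g|\le K_0r\}
\]
has probability at least $1-\eps^5$. An \emph{excursion} is a maximal union of consecutive bins on which $\hat g<\psi(\tau_0)-K_0r$. On $\Omega$, we have $g<\psi(\tau_0)$ on each excursion $E$, so $\tau$ stays on a single branch $d(E)$ there.

\paragraph{Scores:} This step uses only the samples of even index. A \emph{window of size $\ell$} is an interval that contains $6m$ samples, where $m=\lfloor n\ell/6\rfloor$. Its length lies in $[\ell/2,\ell]$. Split its even indices into three consecutive sets $J_1,J_2,J_3$ of $m$ elements, and define its \emph{score}
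\[
Y:=\frac1{\sigma\sqrt{6m}}\Big(\sum_{i\in J_1}z_i-2\sum_{i\in J_2}z_i+\sum_{i\in J_3}z_i\Big).
\]
Scores of disjoint windows are independent Gaussian variables of variance $1$, and they are independent of the excursions. A window is \emph{clean} if $\tau$ is affine on it and stays on one branch.

\begin{lemma}[Clean windows]\label{lem:score}
There are constants $0<\beta\le B$, with $B\ge1$, such that the score of a clean window of size $\ell$ on branch $d$ satisfies
\[
\beta\,\ell^{5/2}/\eps\le(2d-1)\,\E Y\le B\,\ell^{5/2}/\eps .
\]
\end{lemma}

\begin{proof}
Let $\ell'=6m/n$. Then $\sigma\sqrt{6m}\,\E Y$ is a sum of $m$ second differences of $g$ with step $\ell'/3$. Hence $\E Y$ equals $\ell'^{5/2}/(54\eps)$ times an average of values of $g''$. Moreover, $a^2\min|\psi_d''|\le(2d-1)g''\le b^2\max|\psi_d''|$.
\end{proof}

\paragraph{Votes:} We attach a number $V(E)$ to each excursion by one of the following two rules.
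\begin{itemize}
\item \emph{Sine vote.} Let $u:=|E|/\eta$. If $u<e$, set $V(E):=0$. Otherwise let $\ell:=\eta(\log u)^{-1/5}$, place $\lfloor|E|/\ell\rfloor$ disjoint windows of size $\ell$ in $E$, and set
\[
V(E):=\sum_j\sin(\omega Y_j),\qquad\omega:=\frac{\sqrt{\log u}}{2B}.
\]
\item \emph{Cubic vote with parameter $\delta$.} Let $p$ be the least integer with $p\ge B$ and $(p-1)\beta\ge4B$. Place in $E$ a total of $\lfloor|E|/\delta\rfloor$ disjoint groups, each made of $p$ adjacent windows of size $\delta/p$. Writing $Y_1,\dots,Y_p$ for the scores of a group, set
\[
V(E):=\sum_{\text{groups}}\ \sum_{i\ne j}(1-e^2\cos2Y_i)\sin Y_j .
\]
\end{itemize}
The first rule is an empirical characteristic function, as in \cite{CaiJin,Kotekal}. The second is a bounded version of a third moment.

\begin{algorithm}[h]
\caption{Curvature vote}\label{alg:vote}
\KwData{The read $z$, the noise level $\sigma$, and one of the two votes.}
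\textbf{Initialization:} Compute $\hat g$ and the excursions. Set $\hat\tau:=\tau_0$ outside the excursions\;
\For{each excursion $E$}{
\textbf{Step 1:} Set $\hat d:=1$ if $V(E)>0$, and $\hat d:=0$ otherwise\;
\textbf{Step 2:} On $E$, project $\hat g$ onto the range of $\psi_{\hat d}$ and apply $\psi_{\hat d}^{-1}$ to obtain $\hat\tau$\;
}
\textbf{Output:} $\hat\tau$
\end{algorithm}

Algorithm~\ref{alg:vote} takes $O(n)$ operations. We say that $E$ is \emph{mislabeled} if $\hat d\ne d(E)$.

\begin{lemma}[Cost of a wrong label]\label{lem:cost}
On $\Omega$, we have $|\hat\tau-\tau|\lesssim r$ outside the mislabeled excursions, and $|\hat\tau-\tau|\lesssim|E|$ on any excursion $E$. If $E$ has no interior breakpoint and touches neither $0$ nor $1$, then $|\hat\tau-\tau|\lesssim r$ on $E$, whatever its label.
\end{lemma}

\begin{proof}
Outside the excursions, $g\ge\psi(\tau_0)-2K_0r$, so $|\tau-\tau_0|\lesssim r$. On a correctly labeled excursion, the bound holds because $\psi_d^{-1}$ is Lipschitz. For either label, $|\hat\tau-\tau_0|\lesssim|\hat g-\psi(\tau_0)|$, and therefore
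\[
|\hat\tau-\tau|\lesssim r+|\tau-\tau_0| .
\]
At an endpoint of $E$ other than $0$ and $1$, we have $|\tau-\tau_0|\lesssim r$ by continuity. If $E$ has such an endpoint, then $|\tau-\tau_0|\lesssim r+|E|\lesssim|E|$ on $E$. If it has none, then $|E|=1$ and the bound is trivial. If it has two and $\tau$ is affine on $E$, then $|\tau-\tau_0|\lesssim r$ on all of $E$.
\end{proof}

In the next two proofs we condition on the odd samples and assume that $\Omega$ holds. Its complement adds at most $T^2\eps^5$ to the risk.

\subsection{Analysis of the sine vote}

\begin{prop}\label{prop:sine}
For every $C\ge1$ and $\tau\in\PC$, Algorithm~\ref{alg:vote} with the sine vote satisfies
\[
\E\|\hat\tau-\tau\|^2\lesssim C^3\eta^3/\log^{3/5}(eC).
\]
\end{prop}

\begin{proof}
Consider an excursion $E$ with $k$ interior breakpoints, and let $d=d(E)$. We claim that
\begin{equation}\label{eq:perE}
|E|^3\,\Prob(E\text{ is mislabeled})\lesssim\eta^3\max\{k,1\}\,\frac{C^2}{\log^{3/5}(eC)} .
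\end{equation}
This is clear if $u<e$. Otherwise, the number of windows is $N\ge\frac12u(\log u)^{1/5}$, and at most $k$ of them are not clean. Let $\beta':=\sin(\beta/(2B))$. For every window,
\[
\E\sin(\omega Y)=e^{-\omega^2/2}\sin(\omega\,\E Y).
\]
For a clean window, Lemma~\ref{lem:score} gives $(2d-1)\,\omega\,\E Y\in[\beta/(2B),1/2]$. Hence
\[
(2d-1)\,\E V(E)\ge e^{-\omega^2/2}(\beta'N-2k).
\]

Suppose that $k\le\beta'N/4$. Since $e^{-\omega^2}\ge u^{-1/4}$, Hoeffding's inequality bounds the probability of a wrong label by $\exp(-\beta'^2Ne^{-\omega^2}/8)\le\exp(-cu^{3/4})$. The left side of \eqref{eq:perE} is then at most $\eta^3u^3e^{-cu^{3/4}}\lesssim\eta^3$.

Suppose now that $k>\beta'N/4$, so that $u(\log u)^{1/5}\lesssim k$. Considering separately the cases $u\le\sqrt{ek}$ and $u>\sqrt{ek}$, we get $u\lesssim k/\log^{1/5}(ek)$. The function $k\mapsto k^2/\log^{3/5}(ek)$ increases on $[1,\infty)$, so \eqref{eq:perE} holds again.

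By Lemma~\ref{lem:cost}, the risk is bounded, up to a constant, by $r^2$ plus the sum of \eqref{eq:perE} over the excursions that have an interior breakpoint or touch an end of the read. The corresponding values of $\max\{k,1\}$ add up to at most $C+2$.
\end{proof}

Since $|\hat\tau-\tau|\le T$, Propositions~\ref{prop:lowC} and~\ref{prop:sine} prove Theorem~\ref{thm:C}.

\subsection{Analysis of the cubic vote}

When the breakpoints are spaced, each group contains at most one outlier. The cubic vote is built so that its mean has the correct sign whatever the size of that outlier.

\begin{prop}\label{prop:cubic}
Let $\eps^{3/7}\le\delta\le\eta$, $\lambda_\delta:=\eps^6/\delta^{14}$ and $\tau\in\Sd$. For every $x\in(0,1]$ and $t\ge0$, Algorithm~\ref{alg:vote} with the cubic vote satisfies
\begin{equation}\label{eq:tail}
\Prob\big(\Omega\text{ and }|\hat\tau(x)-\tau(x)|>t\lambda_\delta\big)\lesssim e^{-ct}.
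\end{equation}
In particular, $\E\|\hat\tau-\tau\|^2\lesssim\lambda_\delta^2$.
\end{prop}

\begin{proof}
Let $\theta:=(\delta/p)^{5/2}/\eps$, so that $B\theta\le1$. Consider a group in an excursion on branch $d$, and put $s_i:=(2d-1)\sin(\E Y_i)$. For a Gaussian variable $Y$ of variance $1$,
\[
\E(1-e^2\cos2Y)=2\sin^2(\E Y),\qquad\E\sin Y=e^{-1/2}\sin(\E Y).
\]
The group therefore contributes $2e^{-1/2}\sum_{i\ne j}s_i^2s_j$ to $(2d-1)\E V(E)$.

The group has length at most $\delta$, so all its windows but at most one are clean. After renumbering, Lemma~\ref{lem:score} gives $\beta\theta/2\le s_i\le B\theta$ for $i<p$. Let $\Sigma_k:=\sum_{i<p}s_i^k$. Then $\Sigma_{k+1}\le B\theta\,\Sigma_k$, and $\Sigma_1\ge2B\theta$ by the choice of $p$. Minimizing over $s_p\in\R$, we obtain
\[
\sum_{i\ne j}s_i^2s_j=\Sigma_1s_p^2+\Sigma_2s_p+\Sigma_1\Sigma_2-\Sigma_3
\ \ge\ \Sigma_1\Sigma_2-\Sigma_3-\frac{\Sigma_2^2}{4\Sigma_1}
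\ \ge\ \Sigma_2\Big(\Sigma_1-\frac54B\theta\Big)\gtrsim\theta^3 .
\]
The contributions of the groups to $V(E)$ are independent and bounded by $9p^2$. By Hoeffding's inequality,
\[
\Prob(E\text{ is mislabeled})\le\exp\big(-c\,\lfloor|E|/\delta\rfloor\,\theta^6\big)\lesssim\exp(-c|E|/\lambda_\delta).
\]

It suffices to prove \eqref{eq:tail} when $t$ exceeds a large constant. Since $r\le\eta\le\lambda_\delta$, Lemma~\ref{lem:cost} shows that the event in \eqref{eq:tail} then requires $x$ to lie in a mislabeled excursion of length at least $ct\lambda_\delta$. This has probability $O(e^{-ct})$. The bound on the risk follows by integration.
\end{proof}

For $\delta<\eps^{3/7}$, a constant estimator has risk $O(1)$. Propositions~\ref{prop:lowdelta} and~\ref{prop:cubic} thus prove Theorem~\ref{thm:delta}(i).

\subsection{Refinement for well-spaced breakpoints}

Let $\eta\le\delta\le1/8$, $\Theta:=\delta^5/\eps^2\ge1$ and $\tau\in\Sd$. Cut $(0,1]$ into cells $I_1,I_2,\dots$ of length between $\delta/20$ and $\delta/7$. The union of seven consecutive cells has at most one interior breakpoint. For an affine function $f$, a cell $I$ and an interval $J\subset I$ with $|J|\ge|I|/3$, we have the elementary bounds
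\begin{equation}\label{eq:extrap}
\|f\|_I\lesssim\sqrt\delta\sup_{\operatorname{dist}(x,I)\le\delta}|f(x)|\lesssim\|f\|_J .
\end{equation}

\paragraph{Local fits:} Call an affine function $L$ \emph{admissible} on the cell $I$ if $L(I)\subset[0,T]$ and $a\le|L'|\le b$. The affine functions form a Euclidean plane for $\|\cdot\|_I$. Tile this plane by squares of side $\eps$, and select one admissible function in each square that contains one. Among these $O(\eps^{-2})$ candidates, let $\hat L_I$ minimize $\sum_{x_i\in I}(z_i-\psi(L(x_i)))^2$. Doing so in all the cells takes $O(n/\eps^2)$ operations.

\begin{lemma}[Fit on an affine cell]\label{lem:fit}
Suppose that $\tau$ is affine on $I$, and let $D_I:=\|\psi(\hat L_I)-g\|_I$. Then $\Prob(D_I>t\eps)\lesssim e^{-ct^2}$ for all $t\ge0$. Moreover, there is a constant $c_0>0$ such that $D_I\le c_0\delta^{5/2}$ implies $\|\hat L_I-\tau\|_I\lesssim D_I$.
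\end{lemma}

\begin{proof}
An admissible function crosses $\tau_0$ at most once, so it stays on one branch over at least one half of $I$. The choice of the half and of the branch defines four types. By \eqref{eq:extrap}, two functions of the same type satisfy $\|L-L'\|_I\lesssim\|\psi(L)-\psi(L')\|_I$. For $t\ge1$, there are thus $O(t^2)$ candidates with $\|\psi(L)-g\|_I\le t\eps$.

Some candidate $L^*$ satisfies $\|\psi(L^*)-g\|_I\le K\eps$. Let $L$ be a candidate with $\|\psi(L)-g\|_I=t\eps$ and $t\ge2K$. The criterion of $L$ minus that of $L^*$, divided by $\sigma^2$, is Gaussian with mean at least $3t^2/4$ and standard deviation at most $3t$. So $L$ is selected with probability at most $e^{-t^2/32}$. Summing over the shells $k\le t<k+1$ proves the first claim.

For the second, there is a third $J$ of $I$ on which each of $\hat L_I$ and $\tau$ stays on one branch. If the branches agree, \eqref{eq:extrap} gives $\|\hat L_I-\tau\|_I\lesssim D_I$. If they differ, take a window of size $\delta/100$ in $J$. By Lemma~\ref{lem:score}, the noiseless scores of $\psi(\hat L_I)$ and $g$ differ by at least $c\delta^{5/2}/\eps$. By the Cauchy--Schwarz inequality, they differ by at most $D_I/\eps$. This is impossible if $c_0$ is small.
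\end{proof}

\paragraph{Assembly:} A cell that contains a breakpoint is reconstructed from its neighbors, in the spirit of Harten's subcell resolution \cite{Harten}. Medians make it unnecessary to know which cells these are. Write $\hat L_j:=\hat L_{I_j}$. Let $\hat M_{j,k}$ be the affine function that agrees with $\hat L_{j-k}$ at the center of $I_{j-k}$ and with $\hat L_{j+k}$ at the center of $I_{j+k}$. For $x\in I_j$, define
\[
\tilde\tau(x):=\med_{k=1,2,3}\ \med\big\{\hat L_{j-k}(x),\ \hat L_{j+k}(x),\ \hat M_{j,k}(x)\big\}.
\]
On the first three and the last three cells, where $\tau$ is affine, set $\tilde\tau:=\hat L_j$.

\begin{lemma}[Stability of the assembly]\label{lem:median}
For $x\in I_j$, we have $|\tilde\tau(x)-\tau(x)|\lesssim\delta^{-1/2}\max_i\|\hat L_i-\tau\|_{I_i}$. The maximum is over the cells $I_i$ with $|i-j|\le3$ on which $\tau$ is affine.
\end{lemma}

\begin{proof}
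On the six extreme cells, this is \eqref{eq:extrap}. Otherwise, for at least two values of $k$, the profile coincides with affine functions $L_-$ on $I_{j-k}$ and $L_+$ on $I_{j+k}$. Fix such a $k$, and let $M$ be the chord of $\tau$ between the centers of these two cells. There is at most one breakpoint between the centers. On that interval, either $\tau=\max\{L_-,L_+\}\le M$ or $\tau=\min\{L_-,L_+\}\ge M$. In both cases $\tau(x)=\med\{L_-(x),L_+(x),M(x)\}$.

The median is $1$-Lipschitz for the maximum norm. By \eqref{eq:extrap}, the inner median therefore satisfies the stated bound for these two values of $k$. The outer median lies between any two of its three arguments, so it satisfies the bound too.
\end{proof}

\begin{prop}\label{prop:refine}
Let $\hat\tau$ be the output of Algorithm~\ref{alg:vote} with the cubic vote of parameter $\eta$. Let $\check\tau(x)$ be the projection of $\tilde\tau(x)$ onto $[\hat\tau(x)-\Theta\eta,\ \hat\tau(x)+\Theta\eta]$. Then
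\[
\E\|\check\tau-\tau\|^2\lesssim\eps^2/\delta+\eta^2e^{-c\Theta}.
\]
\end{prop}

\begin{proof}
Fix $x$. Let $\Omega_x$ be the event that $D_I\le c_0\delta^{5/2}$ for each of the at most seven cells in Lemma~\ref{lem:median}. By Lemmas~\ref{lem:fit} and~\ref{lem:median},
\[
\Prob(\Omega_x^c)\lesssim e^{-c\Theta},\qquad\E\big[(\tilde\tau(x)-\tau(x))^2\,\mathbf 1_{\Omega_x}\big]\lesssim\eps^2/\delta .
\]
Let $W:=|\hat\tau(x)-\tau(x)|$. Since $\Sd\subset\mathcal S_\eta$ and $\lambda_\eta=\eta$, the bound \eqref{eq:tail} gives $\E[W^2\mathbf 1_{W>\Theta\eta}]\lesssim\eta^2e^{-c\Theta}+\eps^5$. If $W>\Theta\eta$, then $|\check\tau(x)-\tau(x)|\le2W$. If $W\le\Theta\eta$, the interval of projection contains $\tau(x)$, so $|\check\tau(x)-\tau(x)|\le\min\{|\tilde\tau(x)-\tau(x)|,\ 2\Theta\eta\}$. Altogether,
\[
\E(\check\tau(x)-\tau(x))^2\lesssim\eps^2/\delta+\Theta^2\eta^2e^{-c\Theta}.
\]
The factor $\Theta^2$ is absorbed by decreasing $c$.
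\end{proof}

Propositions~\ref{prop:lowpar} and~\ref{prop:refine} prove Theorem~\ref{thm:delta}(ii).

\section{The thresholds in the DNA replication context}\label{sec:dna}

\paragraph{Recovery of replication events:} Origins and termini are the interior local minima and maxima of $\tau$. When the breakpoints are well spaced, all of them can be read from $\tilde\tau$.

\begin{cor}[Origins, termini and speeds]\label{cor:events}
There is a constant $K_1$ with the following property. Let $\delta\le1/8$ satisfy $\delta^5\ge K_1\eps^2\log(1/\eps)$, and let $\tau\in\Sd$. Put
\[
\zeta:=K_1\eps\sqrt{\log(1/\eps)/\delta},\qquad h:=3\zeta/a .
\]
Flag a point $x\in(h,1-h]$ when $\tilde\tau(x)<\min\{\tilde\tau(x-h),\tilde\tau(x+h)\}$. With probability at least $1-\eps$:
\begin{enumerate}
\item[(i)] $\sup|\tilde\tau-\tau|\le\zeta$.
\item[(ii)] Every origin is flagged, and every flagged point lies within $h$ of an origin. The symmetric statement holds for termini.
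\item[(iii)] On every interval of length at least $\delta/2$ on which $\tau$ is affine, the difference quotient of $\tilde\tau$ is within $4\zeta/\delta$ of $\tau'$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:fit} and a union bound over at most $20/\delta$ cells, with probability at least $1-\eps$ we have $D_I\le K\eps\sqrt{\log(1/\eps)}$ on all the cells where $\tau$ is affine. If $K_1$ is large, this is at most $c_0\delta^{5/2}$, and Lemmas~\ref{lem:fit} and~\ref{lem:median} give (i). Statement (iii) follows from (i).

For (ii), note that $h/\delta\lesssim\eta\sqrt{\log(1/\eps)}$, so $h\le\delta/4$. Along an interval of length $h$ on which it is monotone, $\tau$ varies by at least $3\zeta$. Hence every origin is flagged. Conversely, if $x$ is flagged, $\tau$ is neither increasing on $[x-h,x]$ nor decreasing on $[x,x+h]$. It has a negative slope somewhere in the first interval and a positive slope somewhere in the second, so it has a local minimum in between.
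\end{proof}

Distinct origins are at least $2\delta\ge8h$ apart. The flagged points therefore form separate clusters, one for each origin, and the number of origins is recovered exactly. The same holds for termini.

\paragraph{Resolution limits:} Table~\ref{tab:rates} summarizes Theorem~\ref{thm:delta} at a fixed noise level. In the first regime, no method is consistent. This includes an exact global solver of the least squares problem of \cite{Lage}, although the profile is identifiable from noiseless data as soon as $n\delta\ge12$. The two ramps in our constructions have slopes of opposite signs, so the direction of replication itself is lost on a constant fraction of the read. In the second regime, a piece of length $\delta$ is too short to reveal its branch, but many such pieces together reveal it. Without any spacing, Theorem~\ref{thm:C} shows that consistent recovery is possible if and only if $C=o((n\log n)^{1/5})$.

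\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|}
\hline
Spacing $\delta$, as a fraction of the read & Order of $R(\Sd)$\\
\hline
$\delta\le n^{-3/14}$ & $1$\\
$n^{-3/14}\le\delta\le n^{-1/5}$ & $n^{-6}\delta^{-28}$\\
$n^{-1/5}\le\delta\le c(\log n/n)^{1/5}$ & between $n^{-2/5}e^{-Kn\delta^5}$ and $n^{-2/5}e^{-cn\delta^5}$\\
$K(\log n/n)^{1/5}\le\delta\le1/8$ & $(n\delta)^{-1}$\\
\hline
\end{tabular}
\caption{Minimax mean squared error for $\sigma=1$.}\label{tab:rates}
\end{table}

\paragraph{Scope:} The results concern the model \eqref{eq:model}, with a known pulse, Gaussian noise of known variance, and replication times in $[0,T]$. They do not cover the parts of a read that were replicated before the pulse. As in \cite{Lage}, a breakpoint may be a change of speed as well as an origin or a terminus, and the lower bounds use this freedom. We have not optimized the constants or tested the estimators on experimental reads.

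\section{Conclusion}

We determined the minimax rates for recovering a piecewise affine profile observed through a concave-convex pulse in Gaussian noise. Unless the breakpoints are well spaced, the error is dominated by the choice between the two branches of the pulse. With at most $C$ breakpoints, this choice is ambiguous over a length of order $C(\eps^2/\log(eC))^{1/5}$. With spacing $\delta\le\eps^{2/5}$, it is ambiguous over a length of order $\eps^6/\delta^{14}$. Beyond these lengths, a vote on local curvatures makes the correct choice in linear time, so optimal accuracy does not require the global solution of a nonconvex problem over the whole read.

\begin{thebibliography}{99}\small

\bibitem{Forkseq} M. Hennion et al. FORK-seq: replication landscape of the \emph{Saccharomyces cerevisiae} genome by nanopore sequencing. \emph{Genome Biology} 21 (2020).

\bibitem{Theulot} B. Theulot et al. Genome-wide mapping of individual replication fork velocities using nanopore sequencing. \emph{Nature Communications} 13 (2022).

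\bibitem{Lage} C. Lage, N. Pustelnik, J.-M. Arbona, B. Audit and R. Gribonval. Identifying a piecewise affine signal from its nonlinear observation -- application to DNA replication analysis. arXiv:2404.00824 (2024).

\bibitem{Shen} Y. Shen, Q. Han and F. Han. On a phase transition in general order spline regression. arXiv:2004.10922 (2020).

\bibitem{Ray} K. Ray and J. Schmidt-Hieber. Minimax theory for a class of non-linear statistical inverse problems. arXiv:1512.00218 (2015).

\bibitem{Fanuel} M. Fanuel and H. Tyagi. Recovering H\"older smooth functions from noisy modulo samples. arXiv:2112.01610 (2021).

\bibitem{CaiJin} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Annals of Statistics} 38 (2010).

\bibitem{Kotekal} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350 (2024).

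\bibitem{Diakonikolas} I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130 (2026).

\bibitem{Bandeira} A. S. Bandeira, P. Rigollet and J. Weed. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546 (2017).

\bibitem{Perry} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer. The sample complexity of multi-reference alignment. arXiv:1707.00943 (2017).

\bibitem{Balanov} A. Balanov, S. Kreymer and T. Bendory. A note on the sample complexity of multi-target detection. arXiv:2501.11980 (2025).

\bibitem{Abraham} K. Abraham, A. Balanov, T. Bendory and C. Esteve-Yag\"ue. Sample complexity analysis of multi-target detection via Markovian and hard-core multi-reference alignment. arXiv:2510.17775 (2025).

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer (2009).

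\bibitem{Harten} A. Harten. ENO schemes with subcell resolution. \emph{Journal of Computational Physics} 83 (1989).

\end{thebibliography}

\end{document}
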